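# Minimal error momentum Bregman-Kaczmarz at a rate set by the sparsity of the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorenz and Winkler proved that the randomized Bregman-Kaczmarz method with minimal error momentum contracts by the factor $1-\sigma/(2\gamma\|A\|_F^2)$ per row, where $\gamma$ is an error bound constant. Restarted Nesterov acceleration improves the dependence on $\gamma$. In both rates, all $n$ entries of each row count, however sparse the solution is. We show, under the same assumptions, that only the $\ell$ largest entries of each row need to count. Here $\ell\le n$ is an effective sparsity, and the price is a factor of order $\log(en/\ell)$. For rows with entries of comparable size, this gains a factor $n/\ell$ over the rate of Lorenz and Winkler and $\sqrt{n/\ell}$ over the accelerated rate, up to logarithms. The tool is a mirror map which preserves the solution and the error bound, but admits much longer steps. The matrix is arbitrary, the sparsity need not be known, and the results extend to solutions of low rank.

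## 1 Introduction

Let $\varphi\colon\mathbb R^n\to\mathbb R$ be $\sigma$-strongly convex, and let $\hat x$ solve
$$\min\varphi(x)\quad\text{s.t. }Ax=b,\qquad A\in\mathbb R^{m\times n},\ b\in\mathbb R^m. \tag{1}$$
The system is accessed through independent sketching matrices $S_k\sim\mathcal D$ with $m$ rows, that is, through the functions $f_S(x)=\frac12\|S^T(Ax-b)\|_2^2$. Lorenz and Winkler [17] study the iteration
$$x_{k+1}^*=x_k^*-\alpha_k\nabla f_{S_k}(x_k)+\beta_k(x_k^*-x_{k-1}^*),\qquad x_{k+1}=\nabla\varphi^*(x_{k+1}^*).$$
Their method BK-EM chooses $\beta_k$ to minimize the Bregman distance $D(x_{k+1}^*)$ of the new iterate to $\hat x$. Their method BK-REM minimizes a quadratic majorant over both parameters. For both, they prove [17, Theorems 4.3 and 4.6]
$$\mathbb E\,D(x_{k+1}^*)\le\Big(1-\frac{\sigma\lambda_{\min}(M)}{2\gamma}\Big)\mathbb E\,D(x_k^*),\qquad M=\mathbb E\Big[\frac{SS^T}{\|A^TS\|_2^2}\Big], \tag{2}$$
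with further nonpositive terms on the right whose size is not estimated. The constant $\gamma$ is that of Assumption 2 below.

The main application is
$$\varphi(x)=\lambda\|x\|_1+\tfrac12\|x\|_2^2,\qquad\lambda>0, \tag{3}$$
where $\nabla\varphi^*$ is the soft shrinkage $\mathcal S_\lambda$ and $\hat x$ typically has $s\ll n$ nonzero entries. The matrix $M$ does not reflect this sparsity. If the rows $a_i$ are sampled in proportion to $\|a_i\|_2^2$, then $\lambda_{\min}(M)=\|A\|_F^{-2}$, so every unused column slows the rate.

### 1.1 Contribution and outline

Let $\|a\|_{(\ell)}$ be the Euclidean norm of the $\ell$ entries of $a$ with largest modulus. In Section 3 we construct a function $\varphi_\ell\ge\varphi$ which equals $\varphi$ on $\ell$-sparse vectors. Its conjugate is smooth with respect to $\|\cdot\|_{(\ell)}$, with constant $L_\ell/\sigma$ and $L_\ell\le e(1+2\ln(n/\ell))$. We also show that $\varphi_\ell$ inherits the error bound of $\varphi$. The constant is at most $8\gamma$ once $\ell$ reaches an *effective sparsity* $\ell_*\le n$.

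In Section 4 we combine this mirror map with minimal error momentum. The table gives the order of the number of single row steps which halve the error bound, for $\sigma=1$ and $\ell\ge\ell_*$.

| Method | General $A$ | Entries $\pm m^{-1/2}$ |
|---|---|---|
| BK-EM and BK-REM [17] | $\gamma\sum_i\lVert a_i\rVert_2^2$ | $n\gamma$ |
| Restarted acceleration [22], with the sampling of [2, 20] | $\sqrt\gamma\sum_i\lVert a_i\rVert_2$ | $\sqrt{mn\gamma}$ |
| Theorem 4.2 | $L_\ell\gamma\sum_i\lVert a_i\rVert_{(\ell)}^2$ | $\ell L_\ell\gamma$ |
| Theorem 4.3 | $\sqrt{L_\ell\gamma}\sum_i\lVert a_i\rVert_{(\ell)}$ | $\sqrt{m\ell L_\ell\gamma}$ |

Our bounds on $D$ carry a prefactor $n$, which amounts to $\log_2n$ further halvings. Theorem 4.5 removes the need to know $\ell_*$, and its bound is never worse than that from (2).

In Section 5 we estimate $\ell_*$. For (3) and any matrix, the standard value of $\gamma$ gives
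$$\ell_*\le s+\Big\lceil\frac{\mu\operatorname{rank}A}{2\mu+4\lambda}\Big\rceil,\qquad \mu=\min_{\hat x_j\ne0}|\hat x_j|.$$
We also give problems on which the number of steps is at least of order $n$ for BK-REM and of order $\sqrt n$ for the method of [22], but polylogarithmic in $n$ for our methods. Finally, we treat solutions of low rank.

There is no gain if $\ell_*$ is comparable to $n$, or if the rows are themselves concentrated on $\ell_*$ entries. The new mirror map is explicit for (3) and its nuclear norm analogue. For general $\varphi$, it is defined by a convex subproblem which does not involve $A$.

### 1.2 Related work

The sparse Kaczmarz method goes back to [16]. Its linear rate was proved in [21], building on an error bound from [14]. Minimal error momentum was proposed for the Euclidean case in [23], carried over to (1) in [17], and adapted to noisy and corrupted data in [24]. Tondji, Necoara and Lorenz [22] obtained the dependence $\sqrt\gamma$ by restarting accelerated dual coordinate descent. All these rates involve norms of entire rows or blocks.

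Our accelerated scheme uses known ingredients: nonuniform sampling [2, 20], a second moment constant for sketches as in [8], and a line search between two sequences [19]. The improvement comes from the mirror map.

That map joins two ideas. The first is the $k$-support norm [3], in the variational form of [18]. It agrees with the Euclidean norm on sparse vectors, but its squared dual norm is not differentiable. The second is the use of $p$-norms with an exponent logarithmic in the dimension, as in [4]. Bregman-Kaczmarz steps in general norms appear in [9].

Rates depending on sparsity are known for stochastic regression and smooth minimization under growth conditions on the loss [1, 7, 11]. They are also known for Kaczmarz steps with hard thresholding on random measurements [10]. We are not aware of such a rate for (1) with an arbitrary matrix, or of the transfer of the error bound in Proposition 3.4.

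## 2 Notation and preliminaries

### 2.1 Notation

We assume that $n\ge2$, that $Ax=b$ is consistent and that $b\ne0$. We write $U=\mathcal R(A^T)$, $\|v\|_0$ for the number of nonzero entries, and $s=\|\hat x\|_0\ge1$. The smallest positive singular value of a matrix $B$ is $\sigma_+(B)$, and $A_J$ consists of the columns indexed by $J$.

The sum of the $n-j$ smallest moduli of the entries of $x$ is denoted by $T_j(x)$. For a matrix $B$ with $n$ rows, we set $\|B\|_{(\ell)}=\max_{\|y\|_2=1}\|By\|_{(\ell)}$. For integers $1\le\ell\le\ell'\le n$, we have
$$\|v\|_{(\ell)}^2\le\|v\|_{(\ell')}^2\le\frac{\ell'}{\ell}\|v\|_{(\ell)}^2,\qquad T_s(x)^2\le(n-s)\|x-\hat x\|_2^2. \tag{4}$$

### 2.2 The sketches

The following combines Assumptions 1 and 2 of [17].

**Assumption 1.** The matrix $W=\mathbb E[SS^T]$ is finite and positive definite, $A^TS\neq0$ almost surely, and $M$ is finite.

Then $M$ is positive definite, since $y^TMy=0$ forces $S^Ty=0$ almost surely. Our rates involve
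$$M_\ell=\mathbb E\Big[\frac{SS^T}{\|A^TS\|_{(\ell)}^2}\Big],$$
which satisfies $M\preceq M_\ell\preceq\frac n\ell M$ by (4).

The gradient $\nabla f_S(x)=A^TSS^T(Ax-b)$ obeys
$$\langle\nabla f_S(x),x-\hat x\rangle=\|S^T(Ax-b)\|_2^2,\qquad\langle\nabla f_S(x),\hat x\rangle=\langle S^T(Ax-b),S^Tb\rangle. \tag{5}$$
Each dual vector in our algorithms is a linear combination of such gradients. As in [17], its inner product with $\hat x$ can therefore be carried along as one additional scalar.

### 2.3 Convex analysis

Since $\varphi$ is finite, a point $x$ minimizes $\varphi$ on $\{z:Az=Ax\}$ exactly if $\partial\varphi(x)\cap U\ne\emptyset$. For $x=\nabla\varphi^*(x^*)$, the Bregman distance to the solution is
$$D(x^*)=\varphi^*(x^*)-\langle x^*,\hat x\rangle+\varphi(\hat x)=\varphi(\hat x)-\varphi(x)-\langle x^*,\hat x-x\rangle\ge\frac\sigma2\|x-\hat x\|_2^2. \tag{6}$$
The next condition is Assumption 3 of [17].

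**Assumption 2.** There is $\gamma>0$ such that $D(x^*)\le\gamma\|Ax-b\|_2^2$ whenever $x^*\in U$ and $x=\nabla\varphi^*(x^*)$.

We fix $\chi>0$ such that the same points $x$ satisfy
$$T_s(x)\le\chi\|Ax-b\|_2. \tag{7}$$
This is not a further assumption. By (4) and (6), every $\chi>0$ with $\chi^2\ge2(n-s)\gamma/\sigma$ is valid. The *effective sparsity* is
$$\ell_*=\min\Big\{n,\ s+\Big\lceil\frac{\sigma\chi^2}{2\gamma}\Big\rceil\Big\}.$$

## 3 A mirror map for sparse solutions

For a level $\ell\in\{1,\dots,n\}$, let
$$q=2+2\ln(n/\ell),\qquad L_\ell=(q-1)(n/\ell)^{2/q}\le e\big(1+2\ln(n/\ell)\big).$$
The numbers $L_\ell$ decrease in $\ell$, and $L_n=1$. We set $Q_n=\frac12\|\cdot\|_2^2$ and, for $\ell<n$,
$$Q_\ell(v)=\frac12\max\Big\{\sum_ju_j^{q-2}v_j^2:\ u\in[0,1]^n,\ \sum_ju_j^q\le\ell\Big\}. \tag{8}$$
This function is convex, and $Q_\ell\le\frac12\|\cdot\|_2^2$.

If $\|v\|_0>\ell$, there is exactly one $t=t(v)>0$ with
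$$\sum_j\min\{1,|v_j|/t\}^q=\ell. \tag{9}$$
We abbreviate $w_t(\xi)=\min\{1,|\xi|/t\}^{q-2}$.

**Lemma 3.1.** *The function $Q_\ell$ is continuously differentiable. If $\|v\|_0\le\ell$, then $\nabla Q_\ell(v)=v$. Otherwise, $\nabla Q_\ell(v)_j=w_{t(v)}(v_j)\,v_j$. For all $v,h\in\mathbb R^n$,*
$$Q_\ell(v+h)\le Q_\ell(v)+\langle\nabla Q_\ell(v),h\rangle+\frac{L_\ell}2\|h\|_{(\ell)}^2. \tag{10}$$

*Proof.* The case $\ell=n$ is clear, so let $\ell<n$. Suppose first that the support $J$ of $v$ has at most $\ell$ elements. Then $\frac12\|z_J\|_2^2\le Q_\ell(z)\le\frac12\|z\|_2^2$ for all $z$, with equalities at $z=v$. Hence $\nabla Q_\ell(v)=v$.

Now let $\|v\|_0>\ell$, $t=t(v)$ and $c=\frac12-\frac1q$. Define
$$\omega_t(\xi)=\max_{0\le u\le1}\Big(\tfrac12u^{q-2}\xi^2-ct^2u^q\Big)=\begin{cases}|\xi|^q/(qt^{q-2}),&|\xi|\le t,\\ \frac12\xi^2-ct^2,&|\xi|\ge t.\end{cases}$$
The maximum is attained at $u=\min\{1,|\xi|/t\}$. The derivative $\omega_t'(\xi)=w_t(\xi)\xi$ is Lipschitz continuous, and
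$$0\le\omega_t''(\xi)\le(q-1)w_t(\xi)\qquad\text{for }|\xi|\ne t. \tag{11}$$

Adding the nonnegative term $ct^2(\ell-\sum_ju_j^q)$ to the objective of (8) gives
$$Q_\ell(z)\le F_t(z):=c\ell t^2+\sum_j\omega_t(z_j)\qquad\text{for all }z.$$
By (9), the vector $u_j=\min\{1,|v_j|/t\}$ is feasible in (8) and makes the added term vanish. Thus
$$\frac12\sum_jw_t(v_j)z_j^2\le Q_\ell(z)\le F_t(z),\qquad\text{with equalities at }z=v. \tag{12}$$
This proves the gradient formula. A differentiable convex function is continuously differentiable.

Hölder's inequality and (9) give $\sum_jw_t(v_j)\le\ell(n/\ell)^{2/q}$. So the numbers $(n/\ell)^{-2/q}w_t(v_j)$ lie in $[0,1]$ and have sum at most $\ell$. Using (11), (12) and the continuity of $w_t$, we get
$$\limsup_{\varepsilon\downarrow0}\frac{Q_\ell(v+\varepsilon h)+Q_\ell(v-\varepsilon h)-2Q_\ell(v)}{\varepsilon^2}\le(q-1)\sum_jw_t(v_j)h_j^2\le L_\ell\|h\|_{(\ell)}^2. \tag{13}$$

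To prove (10), let $v$ have no zero entry. Then (13) holds at all but finitely many points of the line $v+\theta h$. By Schwarz's criterion on second symmetric differences, the function
$$\theta\mapsto Q_\ell(v+\theta h)-\frac{L_\ell}2\theta^2\|h\|_{(\ell)}^2$$
is concave between these points. It is continuously differentiable, so it is concave on $\mathbb R$. This gives (10) for such $v$, and continuity gives it for all $v$. ∎

The conjugate of $Q_\ell$ departs from $\frac12\|\cdot\|_2^2$ only through the tail of its argument.

**Lemma 3.2.** *For all $x\in\mathbb R^n$ and $0\le j<\ell$,*
$$0\le Q_\ell^*(x)-\frac12\|x\|_2^2\le\frac{T_j(x)^2}{2(\ell-j)}.$$
*The middle term vanishes if $\|x\|_0\le\ell$.*

*Proof.* Let $\ell<n$. The lower bound follows from $Q_\ell\le\frac12\|\cdot\|_2^2$.

Let $w\in[0,1]^n$ be positive on the support of $x$, with $\sum_iw_i\le\ell$. Then $u_i=w_i^{1/(q-2)}$ is feasible in (8), because $u_i^q\le w_i$. Hence $Q_\ell(v)\ge\frac12\sum_iw_iv_i^2$ for all $v$, and
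$$Q_\ell^*(x)\le\frac12\sum_{x_i\ne0}\frac{x_i^2}{w_i}.$$
If $\|x\|_0\le\ell$, take for $w$ the indicator of the support.

Otherwise $T=T_j(x)>0$. Take $w_i=1$ on the $j$ entries of largest modulus, and $w_i=\min\{1,(\ell-j)|x_i|/T\}$ on the others. For the latter entries, $x_i^2/w_i\le x_i^2+|x_i|T/(\ell-j)$. Summation gives the claim. ∎

We now define
$$\varphi_\ell=\varphi+\sigma\Big(Q_\ell^*-\frac12\|\cdot\|_2^2\Big),\qquad D_\ell(x^*)=\varphi_\ell^*(x^*)-\langle x^*,\hat x\rangle+\varphi(\hat x).$$
The function $\varphi_\ell$ is finite and convex, since $\varphi-\frac\sigma2\|\cdot\|_2^2$ is convex. Moreover, $\varphi_\ell\ge\varphi$ and $\varphi_n=\varphi$.

If $\ell\ge s$, then $\varphi_\ell(\hat x)=\varphi(\hat x)$. In this case, $\hat x$ also minimizes $\varphi_\ell$ subject to $Ax=b$, and $D_\ell$ is the corresponding Bregman distance. In particular, $0\le D_\ell\le D$.

**Lemma 3.3.** *The function $\varphi_\ell^*$ is differentiable. With $x=\nabla\varphi_\ell^*(x^*)$, we have*
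$$D_\ell(x^*+h)\le D_\ell(x^*)+\langle x-\hat x,h\rangle+\frac{L_\ell}{2\sigma}\|h\|_{(\ell)}^2\qquad\text{for all }x^*,h\in\mathbb R^n. \tag{14}$$

*Proof.* Write $\varphi_\ell=g+\sigma Q_\ell^*$ with $g=\varphi-\frac\sigma2\|\cdot\|_2^2$. Both summands are finite and convex, and $Q_\ell$ is homogeneous of degree two. Therefore
$$\varphi_\ell^*(x^*)=\min_v\big(g^*(x^*-v)+Q_\ell(v)/\sigma\big).$$
This value is finite, since $\varphi_\ell^*\le\varphi^*$. Let $v$ attain the minimum. Using $v+h$ as a candidate at $x^*+h$, we obtain from (10)
$$\varphi_\ell^*(x^*+h)\le\varphi_\ell^*(x^*)+\frac1\sigma\langle\nabla Q_\ell(v),h\rangle+\frac{L_\ell}{2\sigma}\|h\|_{(\ell)}^2.$$
A finite convex function with this majorant is differentiable at $x^*$, with gradient $\nabla Q_\ell(v)/\sigma$. ∎

The gain in smoothness is only useful if the error bound survives. We call a level $\ell$ *admissible* if $\ell>s$ or $\ell=n$, and we set
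$$\gamma_n=\gamma,\qquad\gamma_\ell=4\gamma+\frac{2\sigma\chi^2}{\ell-s}\quad\text{for }s<\ell<n.$$
Every level $\ell\ge\ell_*$ is admissible and has $\gamma_\ell\le8\gamma$.

**Proposition 3.4.** *Let Assumption 2 hold, and let $\ell$ be admissible.*

*(i) For $x^*\in U$ and $x=\nabla\varphi_\ell^*(x^*)$, we have $D_\ell(x^*)\le\gamma_\ell\|Ax-b\|_2^2$.*

*(ii) We have $D_\ell\le D\le nD_\ell$ on $\mathbb R^n$.*

*Proof.* We may assume $s<\ell<n$.

(i) Let $r=Ax-b$. Let $z$ minimize $\varphi$ subject to $Az=b+2r$, and choose $z^*\in\partial\varphi(z)\cap U$. The vector $z+\hat x-2x$ lies in the kernel of $A$, so it is orthogonal to $x^*$ and $z^*$. The subgradient inequalities for $\varphi_\ell$ at $x$ and for $\varphi$ at $z$ therefore give
$$\langle x^*,x-\hat x\rangle=\langle x^*,z-x\rangle\le\varphi_\ell(z)-\varphi_\ell(x)$$
and
$$2\varphi_\ell(x)\ge2\varphi(x)\ge2\varphi(z)+2\langle z^*,x-z\rangle=2\varphi(z)+\langle z^*,\hat x-z\rangle.$$
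Consequently,
$$\begin{aligned}D_\ell(x^*)&=\langle x^*,x-\hat x\rangle-\varphi_\ell(x)+\varphi(\hat x)\\&\le\varphi_\ell(z)-2\varphi_\ell(x)+\varphi(\hat x)\\&\le\varphi_\ell(z)-\varphi(z)+D(z^*).\end{aligned}$$
Assumption 2 and (7) apply to $z$, whose residual is $2r$. Together with Lemma 3.2, they bound the last line by
$$\Big(\frac{\sigma\chi^2}{2(\ell-s)}+\gamma\Big)\,4\|r\|_2^2=\gamma_\ell\|r\|_2^2.$$

(ii) Let $c=(n-s)/(\ell-s)$. By Lemma 3.2 and (4), we have $\varphi_\ell\le\varphi+\frac{\sigma c}2\|\cdot-\hat x\|_2^2$. Put $\bar x=\nabla\varphi^*(x^*)$, $\theta=1/(1+c)$ and $z=\hat x+\theta(\bar x-\hat x)$. Since $c\theta^2=\theta(1-\theta)$, strong convexity of $\varphi$ yields
$$\varphi_\ell(z)\le(1-\theta)\varphi(\hat x)+\theta\varphi(\bar x).$$
Hence $D_\ell(x^*)\ge\langle x^*,z-\hat x\rangle-\varphi_\ell(z)+\varphi(\hat x)\ge\theta D(x^*)$. Finally, $1+c\le n$. ∎

**Example 3.5.** For the function (3),
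$$\nabla\varphi_\ell^*(x^*)=\nabla Q_\ell(\mathcal S_\lambda(x^*)).$$
Indeed, $v=\mathcal S_\lambda(x^*)$ and $x=\nabla Q_\ell(v)$ have the same signs. Thus $x^*-v\in\lambda\partial\|x\|_1$ and $v\in\partial Q_\ell^*(x)$, which gives $x^*\in\partial\varphi_\ell(x)$.

The new map is therefore ordinary soft shrinkage as long as at most $\ell$ entries survive. Otherwise, it damps the surviving entries below $t(v)$. Equation (9) is piecewise linear in $t^{-q}$, so one sort suffices to solve it.

## 4 Minimal error momentum with long steps

Given $x_k^*$, we write
$$x_k=\nabla\varphi_\ell^*(x_k^*),\qquad r_k=Ax_k-b,\qquad g_k=A^TS_kS_k^Tr_k.$$
Both methods below start each iteration with the step
$$y_k^*=x_k^*-\alpha_kg_k,\qquad\alpha_k=\frac{\sigma\|S_k^Tr_k\|_2^2}{L_\ell\|g_k\|_{(\ell)}^2}, \tag{15}$$
where $\alpha_k=0$ if $g_k=0$. For $S_k=e_i$ and $g_k\neq0$, this is $\alpha_k=\sigma/(L_\ell\|a_i\|_{(\ell)}^2)$. We denote by $\mathbb E_k$ the expectation conditional on $S_0,\dots,S_{k-1}$.

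**Lemma 4.1.** *Under Assumption 1, we have $D_\ell(y_k^*)\le D_\ell(x_k^*)$ and*
$$\mathbb E_kD_\ell(y_k^*)\le D_\ell(x_k^*)-\frac{\sigma}{2L_\ell}\langle r_k,M_\ell r_k\rangle.$$

*Proof.* If $g_k\ne0$, then (14) and (5) give
$$D_\ell(x_k^*)-D_\ell(y_k^*)\ge\frac{\sigma\|S_k^Tr_k\|_2^4}{2L_\ell\|g_k\|_{(\ell)}^2}\ge\frac{\sigma\|S_k^Tr_k\|_2^2}{2L_\ell\|A^TS_k\|_{(\ell)}^2}.$$
If $g_k=0$, both outer terms vanish by (5). Now take the expectation. ∎

### 4.1 Heavy ball steps

Our first method is BK-EM with the new mirror map and the step (15). The line search does not require $\hat x$, by Section 2.2. It has a solution because the conjugate of a finite convex function is supercoercive. Among several solutions, we take the one of least modulus.

> **Algorithm 1** (minimal error momentum at level $\ell$)
>
> Set $x_{-1}^*=x_0^*=0$. For $k=0,1,\dots$:
> 1. Draw $S_k\sim\mathcal D$ and compute $y_k^*$ by (15).
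> 2. Set $d_k^*=x_k^*-x_{k-1}^*$.
> 3. Choose $\beta_k\in\operatorname{argmin}_{\beta\in\mathbb R}\ \varphi_\ell^*(y_k^*+\beta d_k^*)-\beta\langle d_k^*,\hat x\rangle$.
> 4. Set $x_{k+1}^*=y_k^*+\beta_kd_k^*$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $\ell$ be admissible. Then Algorithm 1 satisfies*
$$\mathbb E\,D_\ell(x_{k+1}^*)\le\rho_\ell\,\mathbb E\,D_\ell(x_k^*),\qquad\rho_\ell=1-\frac{\sigma\lambda_{\min}(M_\ell)}{2L_\ell\gamma_\ell},$$
*where $\gamma_\ell\le8\gamma$ if $\ell\ge\ell_*$. In particular,*
$$\frac\sigma2\mathbb E\|\nabla\varphi^*(x_k^*)-\hat x\|_2^2\le\mathbb E\,D(x_k^*)\le n\rho_\ell^kD(0).$$

*Proof.* All dual iterates lie in $U$, and Step 3 ensures $D_\ell(x_{k+1}^*)\le D_\ell(y_k^*)$. By Proposition 3.4(i),
$$\langle r_k,M_\ell r_k\rangle\ge\frac{\lambda_{\min}(M_\ell)}{\gamma_\ell}D_\ell(x_k^*).$$
Lemma 4.1 now gives the first claim. The second follows from Proposition 3.4(ii) and (6). ∎

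For $\ell=n$, the first estimate is exactly (2). The proof also covers any $\beta_k$ which does at least as well as $\beta=0$.

### 4.2 Accelerated steps

To obtain the square root of $\gamma$, we change the direction of the line search. Let $Z_S=A^TSS^TA$ and $G=A^TWA$. We fix $\nu>0$ with
$$\mathbb E[Z_SG^\dagger Z_S]\preceq\nu A^TM_\ell A,\qquad\text{and set}\qquad\Lambda_\ell=\sqrt{\nu/\lambda_{\min}(W)}. \tag{16}$$
Such a $\nu$ exists if the sketches are scaled to $\|A^TS\|_{(\ell)}=1$, because then $W=M_\ell$ and $Z_S^2\preceq\frac n\ell Z_S$. This scaling does not change $M_\ell$. Example 4.4 gives explicit values.

> **Algorithm 2** (one accelerated epoch at level $\ell$)
>
> Given $x_0^*\in U$ and $N\ge1$, set $z_0^*=x_0^*$. For $k=0,\dots,N-1$:
> 1. Draw $S_k\sim\mathcal D$ and compute $y_k^*$ by (15).
> 2. With $\tau_k=\frac{\sigma(k+1)}{2L_\ell\nu}$, set $z_{k+1}^*=z_k^*-\tau_kg_k$ and $d_k^*=z_{k+1}^*-y_k^*$.
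> 3. Choose $\beta_k$ as in Algorithm 1, or set $\beta_k=2/(k+3)$.
> 4. Set $x_{k+1}^*=y_k^*+\beta_kd_k^*$.
>
> Return $y_{N-1}^*$.

**Theorem 4.3.** *Let Assumptions 1 and 2 and (16) hold, let $\ell$ be admissible, and let*
$$N\ge4\Lambda_\ell\sqrt{L_\ell\gamma_\ell/\sigma}.$$
*For $\ell\ge\ell_*$, it suffices that $N\ge12\Lambda_\ell\sqrt{L_\ell\gamma/\sigma}$. Then Algorithm 2 satisfies*
$$\mathbb E\,D_\ell(y_{N-1}^*)\le\tfrac12D_\ell(x_0^*).$$
*In particular, let $v_0^*=0$ and let $v_{j+1}^*$ be the output of an epoch started at $v_j^*$. Then*
$$\frac\sigma2\mathbb E\|\nabla\varphi^*(v_j^*)-\hat x\|_2^2\le\mathbb E\,D(v_j^*)\le n2^{-j}D(0).$$

*Proof.* We first find a dual solution close to $x_0^*=A^T\pi_0$, by the gradient flow argument of [13]. The function $\Psi(\pi)=D_\ell(A^T\pi)$ has a Lipschitz continuous gradient. Proposition 3.4(i) says that $0\le\Psi\le\gamma_\ell\|\nabla\Psi\|_2^2$.

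Along the flow $\dot\pi=-\nabla\Psi(\pi)$ from $\pi_0$, the value of $\Psi$ thus tends to zero. As long as it is positive,
$$-\frac{d}{dt}\sqrt\Psi=\frac{\|\nabla\Psi\|_2^2}{2\sqrt\Psi}\ge\frac{\|\dot\pi\|_2}{2\sqrt{\gamma_\ell}}.$$
So the flow has finite length, and its limit $\hat\pi$ satisfies
$$\Psi(\hat\pi)=0,\qquad\|\pi_0-\hat\pi\|_2^2\le4\gamma_\ell D_\ell(x_0^*).$$

Set $\hat x^*=A^T\hat\pi$ and $\|v\|_\dagger^2=\langle v,G^\dagger v\rangle$. The matrix $W^{1/2}AG^\dagger A^TW^{1/2}$ is an orthogonal projection, so $AG^\dagger A^T\preceq W^{-1}$. Hence
$$\|x_0^*-\hat x^*\|_\dagger^2\le\frac{4\gamma_\ell D_\ell(x_0^*)}{\lambda_{\min}(W)}. \tag{17}$$

Let $\Gamma_k=\sum_{i<k}\tau_i=\frac{\sigma k(k+1)}{4L_\ell\nu}$, $\xi_k=x_k-\hat x=\nabla D_\ell(x_k^*)$ and $y_{-1}^*=x_0^*$. We claim that
$$\Gamma_kD_\ell(x_k^*)+\tau_k\langle\xi_k,x_k^*-z_k^*\rangle\le\Gamma_kD_\ell(y_{k-1}^*). \tag{18}$$
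This is clear for $k=0$. For $k\ge1$, we have $z_k^*-x_k^*=(1-\beta_{k-1})d_{k-1}^*$. The minimal error choice gives $\langle\xi_k,d_{k-1}^*\rangle=0$ and $D_\ell(x_k^*)\le D_\ell(y_{k-1}^*)$, which proves (18).

The explicit choice is $\beta_{k-1}=\tau_k/\Gamma_{k+1}$. In this case, (18) follows from convexity:
$$\Gamma_k\big(D_\ell(x_k^*)-D_\ell(y_{k-1}^*)\big)\le\Gamma_k\beta_{k-1}\langle\xi_k,d_{k-1}^*\rangle=\tau_k\langle\xi_k,z_k^*-x_k^*\rangle.$$

Convexity also gives $D_\ell(x_k^*)\le\langle\xi_k,x_k^*-\hat x^*\rangle$. We add $\tau_k$ times this inequality to (18) and apply Lemma 4.1. With $R_k=\langle r_k,M_\ell r_k\rangle$, the result is
$$\Gamma_{k+1}\mathbb E_kD_\ell(y_k^*)\le\Gamma_kD_\ell(y_{k-1}^*)+\tau_k\langle\xi_k,z_k^*-\hat x^*\rangle-\frac{\sigma\Gamma_{k+1}}{2L_\ell}R_k.$$

Next, $g_k=Z_{S_k}\xi_k$ has conditional mean $G\xi_k$, and $z_k^*-\hat x^*\in U=\mathcal R(G)$. So (16) yields
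$$\frac12\mathbb E_k\|z_{k+1}^*-\hat x^*\|_\dagger^2\le\frac12\|z_k^*-\hat x^*\|_\dagger^2-\tau_k\langle\xi_k,z_k^*-\hat x^*\rangle+\frac{\nu\tau_k^2}2R_k.$$
We add the last two estimates and use $\nu\tau_k^2\le\sigma\Gamma_{k+1}/L_\ell$. It follows that
$$\Gamma_kD_\ell(y_{k-1}^*)+\tfrac12\|z_k^*-\hat x^*\|_\dagger^2$$
is a nonnegative supermartingale. By (17),
$$\mathbb E\,D_\ell(y_{N-1}^*)\le\frac{\|x_0^*-\hat x^*\|_\dagger^2}{2\Gamma_N}\le\frac{8L_\ell\Lambda_\ell^2\gamma_\ell}{\sigma N^2}D_\ell(x_0^*)\le\frac12D_\ell(x_0^*).$$
The last claim follows by conditioning on the start of each epoch and using Proposition 3.4(ii) and (6). ∎

**Example 4.4** (rows and blocks). Partition $A$ into nonzero row blocks $A_{(i)}=E_i^TA$, where the $E_i$ partition the columns of $I_m$. Let $\kappa_i=\|A_{(i)}^T\|_{(\ell)}$, and draw $S=E_i/\sqrt{p_i}$ with probability $p_i>0$. Then $W=I_m$ and
$$M_\ell=\sum_i\frac{p_i}{\kappa_i^2}E_iE_i^T,\qquad\mathbb E[Z_SG^\dagger Z_S]\preceq\sum_i\frac{A_{(i)}^TA_{(i)}}{p_i}.$$
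Hence $\nu=\max_i\kappa_i^2/p_i^2$ is valid.

The choice $p_i\propto\kappa_i^2$ gives $\lambda_{\min}(M_\ell)^{-1}=\sum_i\kappa_i^2$. The choice $p_i\propto\kappa_i$ gives $\Lambda_\ell=\sum_i\kappa_i$. For single rows, these are the entries of the table in Section 1.1. For a single block, we obtain linearized Bregman methods whose rates contain $\max_{|J|=\ell}\|A_J\|_2$ in place of $\|A\|_2$.

### 4.3 Unknown sparsity

The minimal error principle can also select the level. The quantity $\varphi^*(x^*)-\langle x^*,\hat x\rangle$ is computable and differs from $D(x^*)$ by a constant.

> **Algorithm 3** (minimal error choice of the level)
>
> 1. Run Algorithm 1 with common sketches at the level $n$ and at all levels $2,4,8,\dots$ below $n$.
> 2. After $k$ steps, return the iterate $\bar x_k^*$ with the least value of $\varphi^*(x^*)-\langle x^*,\hat x\rangle$.

This method has the same input as BK-EM and reads one sketch per iteration. It updates $\lceil\log_2n\rceil$ copies of the state.

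**Theorem 4.5.** *Under Assumptions 1 and 2, Algorithm 3 satisfies*
$$\mathbb E\,D(\bar x_k^*)\le\min\Big\{\Big(1-\frac{\sigma\lambda_{\min}(M)}{2\gamma}\Big)^k,\ n\Big(1-\frac{\sigma\lambda_{\min}(M_{\ell_*})}{32L_{\ell_*}\gamma}\Big)^k\Big\}D(0).$$

*Proof.* The value of $D$ at the output is at most its value at any level. The level $n$ gives the first bound, since $D_n=D$.

One of the levels satisfies $\ell_*\le\ell\le2\ell_*$. It has $\gamma_\ell\le8\gamma$ and $L_\ell\le L_{\ell_*}$, and (4) gives $M_\ell\succeq\frac12M_{\ell_*}$. Theorem 4.2 yields the second bound. ∎

**Remark 4.6.** The same selection applies to restarts of Algorithm 2. With the minimal error choice of $\beta_k$, no epoch increases $D_\ell$. If $\gamma$ is unknown, one can therefore use the epoch lengths $1,2,1,4,1,2,1,8,\dots$ of Fercoq and Qu [6]. The first $2^J-1$ epochs take $J2^{J-1}$ steps, and $2^{J-j}-1$ of them have length at least $2^j$. The overhead is logarithmic in the number of steps.

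## 5 Applications

### 5.1 Sparse solutions

Throughout this subsection, $\varphi$ is given by (3). Let $\hat J$ be the support of $\hat x$, let $\mu=\min_{j\in\hat J}|\hat x_j|$, and let
$$\tilde\sigma=\min\{\sigma_+(A_J):A_J\ne0\}.$$

For $x^*=x+\lambda\zeta$ with $\zeta\in\partial\|x\|_1$, we have
$$D(x^*)=\frac12\|x-\hat x\|_2^2+\lambda\sum_{j\in\hat J}(|\hat x_j|-\zeta_j\hat x_j)\le\Big(\frac12+\frac{2\lambda}\mu\Big)\|x-\hat x\|_2^2. \tag{19}$$
Indeed, a term of the sum is at most $2|\hat x_j|$, and it vanishes unless $|x_j-\hat x_j|\ge|\hat x_j|\ge\mu$.

Part (i) below uses the value of $\gamma$ from [21]. Part (ii) applies to every valid $\gamma$, including the smallest one.

**Proposition 5.1.** *(i) For every $A$, the constants $\gamma=(1+2\lambda/\mu)/\tilde\sigma^2$ and $\chi=\sqrt{\operatorname{rank}A}/\tilde\sigma$ are valid. They give*
$$\ell_*\le s+\Big\lceil\frac{\mu\operatorname{rank}A}{2\mu+4\lambda}\Big\rceil.$$

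*(ii) Suppose that $\hat x+\lambda\hat\zeta\in U$ for some $\hat\zeta\in\partial\|\hat x\|_1$ with $|\hat\zeta_j|\le1-\eta$ outside $\hat J$, where $\eta>0$. Then $\chi=2\sqrt n/(\eta\,\sigma_+(A))$ is valid. With this $\chi$ and any valid $\gamma$,*
$$\ell_*\le s+\Big\lceil\frac{2n\|b\|_2^2}{\eta^2\sigma_+(A)^2\lambda\|\hat x\|_1}\Big\rceil.$$

*Proof.* Let $x^*\in U$, $x=\mathcal S_\lambda(x^*)$, $\xi=x-\hat x$ and $r=A\xi$.

(i) We use the classical argument of conformal decomposition; compare [5, Section 3]. Choose $\hat x^*\in\partial\varphi(\hat x)\cap U$. Then $(x_j^*-\hat x_j^*)\xi_j\ge\xi_j^2$ for all $j$.

Let $C$ be the cone of vectors $w$ whose nonzero entries satisfy $w_j\xi_j>0$. Every nonzero $w\in C$ has $\langle x^*-\hat x^*,w\rangle>0$, and hence $Aw\ne0$. The polyhedron $\{w\in C:Aw=r\}$ is therefore bounded, and it contains $\xi$.

Each vertex $w$ is supported on linearly independent columns of $A$. Thus
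$$\|w\|_2\le\frac{\|r\|_2}{\tilde\sigma},\qquad\|w\|_1\le\frac{\sqrt{\operatorname{rank}A}\,\|r\|_2}{\tilde\sigma}.$$
By convexity, $\xi$ obeys the same bounds. The claim follows from (19) and $T_s(x)\le\|\xi\|_1$.

(ii) Consider
$$H(z)=\lambda\big(\|z\|_1-\langle\hat\zeta,z\rangle\big)+\tfrac12\|z-\hat x\|_2^2.$$
On the set $\{z:Az=Ax\}$, it differs from $\varphi$ by a constant, so $x$ minimizes it there. With $w=A^\dagger r$, we get
$$\eta\lambda\|x_{\hat J^c}\|_1+\tfrac12\|\xi\|_2^2\le H(x)\le H(\hat x+w)\le2\lambda\|w\|_1+\tfrac12\|w\|_2^2.$$
Since $\|w\|_2\le\|\xi\|_2$, it follows that
$$T_s(x)\le\|x_{\hat J^c}\|_1\le\frac2\eta\|w\|_1\le\frac{2\sqrt n}{\eta\,\sigma_+(A)}\|r\|_2. \tag{20}$$
Finally, Assumption 2 at $x^*=0$ gives $\gamma\ge\lambda\|\hat x\|_1/\|b\|_2^2$. ∎

The next two examples show that the polynomial dependence on $n$ is a property of several earlier methods, and not only of their analysis.

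**Example 5.2** (tight frames). Let $A$ have unit columns and satisfy $AA^T=\frac nmI_m$. Assume the hypothesis of Proposition 5.1(ii), and let $A_{\hat J}$ be injective. Then $\chi=2\sqrt m/\eta$. If also $\|b\|_2^2\le2\|\hat x\|_2^2$, we obtain
$$\ell_*\le s+\Big\lceil\frac{4m\|\hat x\|_\infty}{\eta^2\lambda}\Big\rceil.$$

By (20), we have $\|A_{\hat J}\xi_{\hat J}\|_2\le(1+\chi)\|r\|_2$. So (19) shows that
$$\gamma=\Big(\frac12+\frac{2\lambda}\mu\Big)\Big(\chi^2+\frac{(1+\chi)^2}{\sigma_+(A_{\hat J})^2}\Big)$$
is valid. Neither constant involves $n$, and $\|a_i\|_{(\ell)}^2\le\ell$.

Let $n$ grow with the other quantities fixed, and take $\ell=s+1$. Algorithm 1 then reaches an expected error $\varepsilon$ in $O(\log n\,\log(n/\varepsilon))$ row steps. Restarts of Algorithm 2 need $O(\sqrt{\log n}\,\log(n/\varepsilon))$ row steps.

For comparison, put $K=\lambda n/(m\|b\|_2)$ and note that
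$$\|A^T\pi\|_\infty\le\|\pi\|_2=\sqrt{m/n}\,\|A^T\pi\|_2.$$
While its primal iterate is zero, BK-REM adds to $x_k^*$ the projection of $\hat x$ onto a subspace of $U$. This projection has length at most $\sqrt{m/n}\,\|b\|_2$. Hence BK-REM has $x_k=0$ for all $k\le K$, whatever the sketches are.

In [22, Algorithm 2], the product of $\theta_k$ and the number of blocks lies in $[\frac1{k+1},1]$, by [22, Lemma 4.1]. While the primal iterates vanish, step $k$ thus increases the largest norm of the multiplier vectors by at most $(k+1)\frac mn\|b\|_2$. That method has $x_k=0$ whenever $k(k+1)\le2K$, with or without restarts.

Such families exist. For $m=2$, take the columns $e_1$, $e_2$ and equally many copies of $(1,1)^T/\sqrt2$ and $(1,-1)^T/\sqrt2$. With $b=e_1$ and $\lambda\ge5$, the multiplier $(\lambda+1)e_1$ gives $s=1$ and $\eta=0.15$.

**Example 5.3** (exact steps). Exact line search along the rows [16] does not remove the factor $n$ either. Let
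$$A=\begin{pmatrix}1/2&1&\cdots&1\\1/4&1&\cdots&1\end{pmatrix},\qquad b=\begin{pmatrix}2\\1\end{pmatrix}.$$
The multiplier $(4\lambda+16)(1,-1)^T$ shows that $\hat x=4e_1$. Proposition 5.1(i) gives $\ell_*=2$ and a value of $\gamma$ independent of $n$.

For $x^*=A^T\pi$, the first entry is $(2\pi_1+\pi_2)/4$. While it stays in $[-\lambda,\lambda]$, an exact step with row $i$ adjusts $\pi_i$ so that $\pi_1+\pi_2=\lambda+b_i/(n-1)$.

After one step from zero, the first entry lies in $[0,\frac\lambda2+\frac1{n-1}]$. Each later step changes it by at most $\frac1{2(n-1)}$. Thus the exact-step sparse Kaczmarz method has $\|x_k-\hat x\|_2\ge4$ for all $k\le\lambda(n-1)-1$, in any row order.

### 5.2 Solutions of low rank

Identify $\mathbb R^n$ with $\mathbb R^{d_1\times d_2}$, so that the Euclidean norm is the Frobenius norm. Let $d=\min\{d_1,d_2\}\ge2$, and let $\varsigma(X)\in\mathbb R^d$ be the vector of singular values. We set $s=\operatorname{rank}\hat x$ and apply $T_j$, $\|\cdot\|_{(\ell)}$, $\|\cdot\|_1$ and $Q_\ell$ to $\varsigma(X)$. In all definitions, $d$ takes the place of $n$.

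**Theorem 5.4.** *With these conventions, Theorems 4.2, 4.3 and 4.5 remain true if $L_\ell$ is doubled for $\ell<d$. Proposition 5.1(ii) remains true with the margin condition $\varsigma_j(\hat\zeta)\le1-\eta$ for $j>s$.*

*Proof.* We use the following result of Lewis [15]. Let $f\colon\mathbb R^d\to\mathbb R$ be convex and invariant under signed permutations. Then $f\circ\varsigma$ is convex with conjugate $f^*\circ\varsigma$, and it is differentiable if $f$ is.

So Lemma 3.2 carries over. The second inequality in (4) follows from the Eckart-Young theorem. For the three theorems, it only remains to prove (10) with $2L_\ell$ for $\ell<d$. We use divided differences, as is done for Schatten norms in [12].

Let $\operatorname{rank}V>\ell$ and $t=t(\varsigma(V))$. Write $\widetilde X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. By (12),
$$Q_\ell(X)\le c\ell t^2+\tfrac12\operatorname{tr}\omega_t(\widetilde X),\qquad\text{with equality at }X=V.$$

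For a direction $H$ and $\theta>0$, put $X_\pm=\widetilde V\pm\theta\widetilde H$. Let $(\lambda_i^\pm,u_i^\pm)$ be orthonormal eigenpairs of $X_\pm$. Since $w_t(\xi)$ is nondecreasing in $|\xi|$, (11) gives
$$\omega_t'(\lambda_i^+)-\omega_t'(\lambda_j^-)=c_{ij}(\lambda_i^+-\lambda_j^-),\qquad0\le c_{ij}\le(q-1)\big(w_t(\lambda_i^+)+w_t(\lambda_j^-)\big).$$
Moreover, $(\lambda_i^+-\lambda_j^-)\langle u_i^+,u_j^-\rangle=2\theta\langle u_i^+,\widetilde Hu_j^-\rangle$. Expanding in the two bases, we obtain
$$\begin{aligned}\operatorname{tr}\big[(\omega_t'(X_+)-\omega_t'(X_-))\widetilde H\big]&=2\theta\sum_{i,j}c_{ij}\langle u_i^+,\widetilde Hu_j^-\rangle^2\\&\le2\theta(q-1)\operatorname{tr}\big[(w_t(X_+)+w_t(X_-))\widetilde H^2\big].\end{aligned}$$
Integration over $\theta\in[0,\varepsilon]$ bounds the upper limit in (13) by $(q-1)\operatorname{tr}[w_t(\widetilde V)\widetilde H^2]$.

The eigenvalues of $w_t(\widetilde V)$ lie in $[0,1]$ and have sum at most $2\ell(d/\ell)^{2/q}$. The $2\ell$ largest eigenvalues of $\widetilde H^2$ have sum $2\|H\|_{(\ell)}^2$. By von Neumann's trace inequality, the upper limit is at most $2L_\ell\|H\|_{(\ell)}^2$. A line through a matrix of full rank contains only finitely many rank deficient matrices. So we can conclude as in Lemma 3.1.

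For Proposition 5.1(ii), the same trace inequality gives $\|x\|_1-\langle\hat\zeta,x\rangle\ge\eta T_s(x)$. The rest of that proof is unchanged, with $\|w\|_1\le\sqrt d\,\|w\|_F$. ∎

For the nuclear norm version of (3), the mirror map applies Example 3.5 to the singular values. Suppose that the margin condition holds, that $AA^T=\frac{d_1d_2}mI_m$ and that $\|b\|_2^2\le2\|\hat x\|_F^2$. With $m\le Cs\max\{d_1,d_2\}$ measurements, we obtain
$$\ell_*\le s+\Big\lceil\frac{4Cs\,\varsigma_1(\hat x)}{\eta^2\lambda}\Big\rceil.$$
For fixed $C$ and $\eta$ and for $\lambda\ge\varsigma_1(\hat x)$, the rates thus involve only the $O(s)$ largest singular values of each measurement matrix, in place of its Frobenius norm.
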